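\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\indep}{\mathop{\perp\!\!\!\perp}}
\newcommand{\pto}{\stackrel{P}{\to}}
\newcommand{\lto}{\stackrel{L}{\to}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Efficiency for Instrumental Variables Selection using Negative Control Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In Mendelian randomization, an allele score containing invalid instrumental variables (IVs) can give a biased causal effect. Orihara, 2021 removes such IVs by smooth weights built from a negative control outcome. The main theorem of that paper says that the resulting two-step estimator is asymptotically normal and as efficient as the generalized method of moments based on the valid IVs alone. We give a short, self-contained proof. Once the coefficients of the invalid IVs are multiplied by $\sqrt n$, the first-step linear system converges entry by entry, and this single limit is all that the second step requires. No Taylor expansion or first-step central limit theorem is used, and second moments suffice. The printed statement needs three small corrections, and we show by an example that each is necessary.

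\vspace{0.5cm}
\noindent
{\bf Keywords}: Allele score, Instrumental variable, Mendelian randomization, Negative control outcome, Oracle property, Variable selection

\section{Introduction}
When an observational study has unmeasured covariates, a causal effect can still be estimated with instrumental variables (IVs). An IV must be related to the treatment, must affect the outcome only through the treatment, and must be independent of the unmeasured covariates. A candidate that fails the second or third requirement is called ``invalid''. In Mendelian randomization, many genetic variants are combined linearly into an allele score (Burgess et al., 2017), and one invalid variant can be enough to bias the estimate.

Several remedies are known. Kang et al., 2016 and Bowden et al., 2016 rely on a majority of the candidates being valid, and Guo et al., 2018 on a plurality. Liao, 2013 starts from a subset known to be valid. Orihara, 2021 instead gives each candidate a smooth weight determined by its covariance with a Negative Control Outcome (NCO). Theorem 2 of that paper is its main result: the estimator is asymptotically normal, with the variance of the Generalized Method of Moments (GMM) based on the valid IVs.\footnote{All numbering and comments refer to arXiv:2102.12225. We have not examined the later journal version.}

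For hard selection rules, such a result follows because the estimator equals the oracle estimator with probability tending to one (e.g., Guo et al., 2018). Smooth weights are never exactly $0$ or $1$, so that argument is unavailable. The proof of Orihara, 2021, the only earlier one we know, has three stages. It shows, case by case, that the first-step equation is within $o_p(1/\sqrt n)$ of an oracle equation. It then derives the convergence rates of the first-step estimator from an expansion and a central limit theorem, under a fourth-order moment condition. Last, it expands the second-step equation in both parameters. Efficiency is verified separately by inverting partitioned matrices.

We replace the first two stages by a change of scale. The required rate for the invalid coefficients becomes plain consistency for a rescaled linear system, whose limit can be read from its entries. No rate is needed for the valid coefficients or for their weights. The third stage becomes an exact identity, and efficiency follows from one orthogonal projection.

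The ingredients are not new. Diagonal rescaling is a standard device for estimators with mixed rates (Sims et al., 1990; see also Radchenko, 2008). It is classical that estimating a combination of valid IVs has no first-order effect, and that the best combination is a projection (Wooldridge, 2010, Section 6.1.2 and Chapter 5). The use of a normal tail bound, and the observation that invalid coefficients of order $o_p(1/\sqrt n)$ are harmless, come from Orihara, 2021. Our contribution is the shorter argument and the corrected statement.

Section 2 treats valid IVs, and section 3 states the main theorem. Section 4 gives the example behind the corrections. The regularity conditions and the proofs are in the appendix.

\section{Situations with only valid instrumental variables}
Let $T\in\mathbb R$ be the treatment, $X\in\mathbb R^p$ the covariates, $Z\in\mathbb R^K$ the candidate IVs, $U\in\mathbb R$ an unobserved variable, and $Y\in\mathbb R$ the outcome. The dimensions are fixed, and all variables have finite second moments. We have $n$ i.i.d.\ samples, and a bar denotes a sample mean. With $R=(T,X^\top)^\top$ and $\beta=(\beta_t,\beta_x^\top)^\top$, the model is
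\begin{equation}\label{model}
Y=R^\top\beta^0+U,\qquad \E[U]=0,\qquad \E[U^2]=\sigma^2>0.
\end{equation}
In this section, $U\indep(Z,X)$.

For a vector $Q$ of instruments, put
\begin{equation}\label{V}
\Gamma(Q)=\E[QR^\top],\quad \Sigma(Q)=\sigma^2\E[QQ^\top],\quad
V(Q)=\left(\Gamma(Q)^\top\Sigma(Q)^{-1}\Gamma(Q)\right)^{-1}.
\end{equation}
When the inverses exist, $V(Q)$ is the usual asymptotic variance of optimally weighted GMM for $\E[Q(Y-R^\top\beta)]=0$ (Hansen, 1982). Ordinary GMM uses $Q_0=(Z^\top,X^\top)^\top$, whereas an allele score uses $W_\gamma=(\gamma^\top Z,X^\top)^\top$. Define
\begin{equation}\label{S}
C=\E[XX^\top],\quad \tilde Z=Z-\E[ZX^\top]C^{-1}X,\quad
S=\E[\tilde Z\tilde Z^\top],\quad s=\E[\tilde ZT].
\end{equation}
In this section, conditions C.1 and C.2 of Appendix A say that $C$ and $S$ are positive definite and $s\ne0$. The next two results identify the best allele score and compare it with GMM.

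\begin{prop}\label{p1}
Assume C.1 and C.2, and let $\gamma^0=S^{-1}s$, $\Omega=s^\top S^{-1}s$ and $a=C^{-1}\E[XT]$. Then $\Gamma(W_{\gamma^0})$ is invertible, and
\begin{equation}\label{Vopt}
V(W_{\gamma^0})=\sigma^2
\begin{pmatrix}
\Omega^{-1}&-\Omega^{-1}a^\top\\
-\Omega^{-1}a&C^{-1}+\Omega^{-1}aa^\top
\end{pmatrix}.
\end{equation}
Moreover, $V(W_\gamma)-V(W_{\gamma^0})$ is positive semidefinite whenever $\Gamma(W_\gamma)$ is invertible.
\end{prop}

\begin{theo}\label{t1}
Under C.1 and C.2, $V(W_{\gamma^0})=V(Q_0)$.
\end{theo}

\noindent
Both are proved in Appendix B.1. Equality with the GMM variance is the property called semiparametric efficiency in Orihara, 2021, and it is what we mean by efficiency. We make no comparison with instruments that are nonlinear in $(Z,X)$.

\section{Situations with some invalid instrumental variables}
Now only $Z_{val}=(Z_1,\dots,Z_\ell)^\top$ is valid: $U\indep(Z_{val},X)$, while $Z_{\ell+1},\dots,Z_K$ are associated with $U$. The analyst does not know this partition but observes an NCO.

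\begin{defi}[Orihara, 2021]\label{d1}
An NCO with cut-off $w>0$ is a variable $M$ such that
\begin{enumerate}
\item $\E[M]=0$;
\item $M=m(U)+\varepsilon$ for some function $m$, where $\varepsilon\indep(T,X,Z)$ has mean zero and finite variance;
\item $|\E[Z_kM]|>w$ for every $k>\ell$.
\end{enumerate}
\end{defi}

\noindent
Write $w_k^0=\E[Z_kM]$. A valid $Z_k$ is independent of $m(U)$ and of $\varepsilon$, so
\begin{equation}\label{wk}
w_k^0=\E[Z_k]\,\E[M]=0\qquad(k\le\ell).
\end{equation}

\subsection{The estimator and its asymptotic properties}
Following Orihara, 2021, normalize $C={\rm I}_p$ and let
\[
\hat S=\ol{ZZ^\top}-\ol{ZX^\top}\;\ol{XZ^\top},\qquad
\hat s=\ol{ZT}-\ol{ZX^\top}\;\ol{XT},\qquad
\hat w_k=\ol{Z_kM}.
\]
These are consistent for $S$, $s$ and $w_k^0$ by the law of large numbers. With $\Phi$ the standard normal distribution function, the smooth weights are
\[
I_k=\Phi\left(\frac{w+\hat w_k}{\tau_n}\right)\Phi\left(\frac{w-\hat w_k}{\tau_n}\right).
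\]
The first step defines $\hat\gamma$ by $\hat A\hat\gamma=\hat b$, where
\begin{equation}\label{first}
\begin{gathered}
\hat A_{kk}=I_k\hat S_{kk}+\kappa_1(1-I_k),\qquad
\hat A_{kj}=I_k\hat S_{kj}I_j\quad(j\ne k),\\
\hat b_k=I_k\hat s_k+\kappa_{2n}(1-I_k),
\end{gathered}
\end{equation}
and $\tau_n$, $\kappa_1$, $\kappa_{2n}$ are tuning parameters. The second step defines $\hat\beta^{LC}$ as the solution of
\begin{equation}\label{second}
\sum_{i=1}^n\begin{pmatrix}\hat\gamma^\top Z_i\\ X_i\end{pmatrix}(Y_i-R_i^\top\beta)=0.
\end{equation}
These are equations (3.1) and (3.6) of Orihara, 2021. Let $S_{val}$ and $s_{val}$ be the blocks of $S$ and $s$ with indices at most $\ell$, and put
\[
\gamma^0=\begin{pmatrix}S_{val}^{-1}s_{val}\\ 0_{K-\ell}\end{pmatrix},\qquad
W=W_{\gamma^0},\qquad \Gamma_2=\E[WR^\top],\qquad \Sigma_2=\sigma^2\E[WW^\top].
\]

\begin{theo}\label{t2}
Let $M$ be an NCO, and assume C.1--C.4. With probability tending to one, both steps have unique solutions, and
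\begin{equation}\label{main}
\sqrt n\left(\hat\beta^{LC}-\beta^0\right)=\Gamma_2^{-1}\sqrt n\;\ol{WU}+o_p(1)
\lto N\left(0_{p+1},\left(\Gamma_2^\top\Sigma_2^{-1}\Gamma_2\right)^{-1}\right).
\end{equation}
The limiting variance equals that of GMM based on $(Z_{val},X)$.
\end{theo}

The proof is in Appendix B.2. It uses the matrix
\begin{equation}\label{D}
D=\diag(d_1,\dots,d_K),\qquad d_k=1\ \ (k\le\ell),\qquad d_k=\sqrt n\ \ (k>\ell),
\end{equation}
which fixes $\gamma^0$. Estimating $\gamma^0$ adds to the second step the error
\begin{equation}\label{key}
\sqrt n\,(\hat\gamma-\gamma^0)^\top\ol{ZU}
=\left(D\hat\gamma-\gamma^0\right)^\top\left(\sqrt n\,D^{-1}\ol{ZU}\right).
\end{equation}
The last factor is bounded in probability, so it is enough to show that $D\hat\gamma$ is consistent for $\gamma^0$.

\subsection{Relation to the original statement}
Theorem \ref{t2} concerns the same model and estimator as Theorem 2 of Orihara, 2021. It drops two assumptions made there: the fourth-order moment condition, and the rate condition on the weights of the valid IVs. It also makes three corrections.
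\begin{enumerate}
\item[(a)] The variance is printed as $(\Gamma_2\Sigma_2^{-1}\Gamma_2^\top)^{-1}$. The transpose belongs on the left, as in the variance calculations in the appendix of that paper.
\item[(b)] The condition $\kappa_1\in\mathbb R$ must exclude $0$. The original proof also divides by $\kappa_1$.
\item[(c)] The rate condition C.4 is printed, in Lemma 1 there, with $|w-\hat w_k|$ in place of $\bigl|w-|\hat w_k|\bigr|$. For an invalid IV with $w_k^0>0$, the two agree with probability tending to one. When $w_k^0<0$, the printed version measures the distance to the wrong end of $[-w,w]$.
\end{enumerate}

\section{An example}
We check that the statement is false without any one of (a)--(c). This section is not used in the proofs. Let $Z_1,Z_2,X,\zeta,\varepsilon$ be independent $N(0,1)$ variables, and set
\[
U=Z_2+\zeta,\qquad T=Z_1+X+U,\qquad M=-\tfrac32U+\varepsilon,\qquad w=1,\qquad\kappa_{2n}=0.
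\]
Then $\ell=1$, $\sigma^2=2$, $S=\diag(1,1)$, $s=(1,1)^\top$, $\gamma^0=(1,0)^\top$ and $w_2^0=-3/2$. All moments are finite, and Definition \ref{d1}, C.1 and C.2 hold.

\begin{description}
\item[(a) The transpose.] Take $\kappa_1=1$ and $\tau_n=1/n$, so that Theorem \ref{t2} applies. The true and printed variances differ:
\[
\Gamma_2=\begin{pmatrix}1&0\\1&1\end{pmatrix},\quad
(\Gamma_2^\top\Sigma_2^{-1}\Gamma_2)^{-1}=\begin{pmatrix}2&-2\\-2&4\end{pmatrix},\quad
(\Gamma_2\Sigma_2^{-1}\Gamma_2^\top)^{-1}=\begin{pmatrix}4&-2\\-2&2\end{pmatrix}.
\]

\item[(b) The value $\kappa_1=0$.] Take $\kappa_1=0$ and $\tau_n=1/n$. Then $I_1\pto1$ and $I_2\pto0$. Dividing row $k$ of $\hat A\hat\gamma=\hat b$ by $I_k>0$ and passing to the limit gives $\hat\gamma\pto(1,1)^\top$. Hence $\hat\beta_t^{LC}-\beta_t^0\pto1/2$.

\item[(c) The sign.] Take $\kappa_1=1$ and $\tau_n^2=1/(2\log n)$. With $|w-\hat w_k|$ in the numerator of $r_k$, the quantity in C.4 is $n^{-1+o_p(1)}$ for $k=1$ and $n^{-25/4+o_p(1)}$ for $k=2$. So the printed condition holds. However, $w+\hat w_2\pto-1/2$ and $\log\Phi(-r)\sim-r^2/2$ give $I_2=n^{-1/4+o_p(1)}$. Since $\hat A\pto\diag(1,1)$ and $\hat b\pto\gamma^0$, we have $\hat\gamma\pto\gamma^0$, and the second row gives
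\[
\hat\gamma_2=I_2\,(\hat s_2-\hat S_{21}I_1\hat\gamma_1)/\hat A_{22}=I_2(1+o_p(1)).
\]
Therefore $\sqrt n\,\hat\gamma^\top\ol{ZU}=O_p(1)+\sqrt n\,I_2(1+o_p(1))\pto\infty$. By (\ref{second}), the left side equals $\hat\gamma^\top\ol{ZR^\top}\sqrt n(\hat\beta^{LC}-\beta^0)$. As $\hat\gamma^\top\ol{ZR^\top}=O_p(1)$, it follows that $\sqrt n\,\|\hat\beta^{LC}-\beta^0\|\pto\infty$.
\end{description}

\section{Conclusions and Future Works}
The asymptotic normality of the NCO-based estimator reduces to the convergence of one rescaled linear system. The proof uses the weights only through $I_k\pto1$ for valid IVs and $\sqrt n\,I_k\pto0$ for invalid IVs, so it also covers the hard threshold $I_k=1\{|\hat w_k|\le w\}$. It uses $\hat S$ and $\hat s$ only through their consistency, so the normalization $C={\rm I}_p$ can be removed by inserting $(\ol{XX^\top})^{-1}$ in their definitions.

Like the original theorem, ours keeps $K$, $w$ and the distribution fixed. A growing number of candidates, or invalid IVs whose covariance with the NCO shrinks with $n$, would require further arguments.

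\appendix
\section{Regularity conditions}
In section 2, take $\ell=K$.
\begin{description}
\item[C.1] $C$ and $S_{val}$ are positive definite.
\item[C.2] $s_{val}\ne0$.
\item[C.3] $\kappa_1\ne0$ is fixed, $\kappa_{2n}=o(1/\sqrt n)$, and $0<\tau_n\to0$.
\item[C.4] For each $k>\ell$,
\[
r_k^{-1}\exp(-r_k^2/2)=o_p(1/\sqrt n),\qquad\text{where } r_k=\bigl|w-|\hat w_k|\bigr|/\tau_n.
\]
\end{description}
C.1 and C.2 are the conditions of the same names in Orihara, 2021, applied to the valid IVs. The original theorem presupposes C.2 in this form, since otherwise $\gamma^0=0$ and $\Sigma_2^{-1}$ does not exist. A sufficient condition for C.4 is
\[
\limsup_{n\to\infty}\tau_n^2\log n<\min_{k>\ell}\,(|w_k^0|-w)^2,
\]
because then $r_k^2\ge\log n$ with probability tending to one. In particular, $\tau_n=n^{-c}$ works for every $c>0$.

\section{Proofs}
\subsection{Proof of Proposition \ref{p1} and Theorem \ref{t1}}
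For $Q$ with linearly independent components in $L^2$, let $\Pi_Q$ be the orthogonal projection onto their span, applied componentwise. Since $\Pi_QR=\E[RQ^\top]\E[QQ^\top]^{-1}Q$,
\begin{equation}\label{J}
J(Q):=\Gamma(Q)^\top\Sigma(Q)^{-1}\Gamma(Q)=\sigma^{-2}\,\E\left[(\Pi_QR)(\Pi_QR)^\top\right].
\end{equation}
By C.1 this applies to $Q_0$ and to every $W_\gamma$ with $\gamma\ne0$, and $\gamma^0\ne0$ by C.2.

The vectors $\tilde Z$ and $X$ are orthogonal and together have the same span as $Q_0$. Hence $\Pi_{Q_0}T=(\gamma^0)^\top\tilde Z+a^\top X$, which already lies in the smaller span of $W_{\gamma^0}$. Thus
\[
\Pi_{W_{\gamma^0}}R=\Pi_{Q_0}R=L\begin{pmatrix}(\gamma^0)^\top\tilde Z\\X\end{pmatrix},
\qquad L=\begin{pmatrix}1&a^\top\\0&{\rm I}_p\end{pmatrix},
\]
and $J(W_{\gamma^0})=J(Q_0)=\sigma^{-2}L\diag(\Omega,C)L^\top$. This matrix is positive definite, so the square matrix $\Gamma(W_{\gamma^0})$ is invertible. Inverting gives Theorem \ref{t1} and (\ref{Vopt}).

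Finally, $v^\top J(Q)v=\sigma^{-2}\|\Pi_Q(v^\top R)\|_{L^2}^2$ cannot increase when the span shrinks. So $J(W_\gamma)\le J(Q_0)$, and inversion reverses this inequality. \qed

\subsection{Proof of Theorem \ref{t2}}
Let $D$ be as in (\ref{D}), and let $\chi_k=1$ for $k\le\ell$ and $\chi_k=0$ for $k>\ell$.

\medskip\noindent
{\bf Step 1) The weights.} For $k\le\ell$, (\ref{wk}) gives $\hat w_k\pto0$, so both factors of $I_k$ tend to $1$. For $k>\ell$, we have $|\hat w_k|>w$ with probability tending to one. On that event one factor of $I_k$ is $\Phi(-r_k)$, so by C.4,
\[
I_k\le\Phi(-r_k)\le\int_{r_k}^\infty\frac{t}{r_k}\,e^{-t^2/2}\,dt=r_k^{-1}e^{-r_k^2/2}=o_p(1/\sqrt n).
\]
Hence $d_kI_k$, $I_k$ and $I_k/d_k$ all converge in probability to $\chi_k$.

\medskip\noindent
{\bf Step 2) The rescaled first step.} The equation $\hat A\hat\gamma=\hat b$ is equivalent to $(D\hat AD^{-1})(D\hat\gamma)=D\hat b$. By (\ref{first}), Step 1 and C.3,
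\begin{align*}
(D\hat AD^{-1})_{kk}&=I_k\hat S_{kk}+\kappa_1(1-I_k)\ \pto\ \chi_kS_{kk}+\kappa_1(1-\chi_k),\\
(D\hat AD^{-1})_{kj}&=(d_kI_k)\,\hat S_{kj}\,(I_j/d_j)\ \pto\ \chi_kS_{kj}\chi_j\qquad(j\ne k),\\
(D\hat b)_k&=(d_kI_k)\,\hat s_k+d_k\kappa_{2n}(1-I_k)\ \pto\ \chi_ks_k.
\end{align*}
The limiting system has the invertible matrix $\diag(S_{val},\kappa_1{\rm I}_{K-\ell})$ and the solution $\gamma^0$. By continuity of matrix inversion, $\hat\gamma$ exists uniquely with probability tending to one, and $D\hat\gamma\pto\gamma^0$. In particular, $\hat\gamma\pto\gamma^0$.

\medskip\noindent
{\bf Step 3) The second step.} By (\ref{model}) and (\ref{key}), equation (\ref{second}) is exactly
\begin{equation}\label{exact}
\begin{pmatrix}\hat\gamma^\top\ol{ZR^\top}\\[2pt] \ol{XR^\top}\end{pmatrix}\sqrt n\,(\beta-\beta^0)
=\sqrt n\;\ol{WU}+\begin{pmatrix}(D\hat\gamma-\gamma^0)^\top\xi\\0_p\end{pmatrix},
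\qquad \xi=\sqrt n\,D^{-1}\ol{ZU}.
\end{equation}
For $k\le\ell$, $\xi_k=\sqrt n\,\ol{Z_kU}$ has mean zero and variance $\sigma^2\E[Z_k^2]$. For $k>\ell$, $\xi_k=\ol{Z_kU}\pto\E[Z_kU]$. So $\xi=O_p(1)$, and the last term of the equation is $o_p(1)$ by Step 2.

The matrix on the left of (\ref{exact}) converges in probability to $\Gamma_2$, which is invertible by Proposition \ref{p1} applied to $Z_{val}$. So the solution exists uniquely with probability tending to one. Since $W$ is a function of $(Z_{val},X)$, it is independent of $U$, and the central limit theorem gives $\sqrt n\;\ol{WU}\lto N(0,\Sigma_2)$. Slutsky's theorem now yields (\ref{main}), with variance $\Gamma_2^{-1}\Sigma_2(\Gamma_2^{-1})^\top=V(W)$. By Theorem \ref{t1} applied to $Z_{val}$, this is the variance of GMM based on $(Z_{val},X)$. \qed

\end{document}
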